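\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Oscillating regret in the combinatorial semi-bandit\\ with known covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a combinatorial semi-bandit, a learner pulls $m$ arms out of $d$ at each stage and observes their rewards. The OLS-UCB algorithm of Degenne and Perchet uses a known bound on the covariance of the arms and is optimal up to a factor $\log^2 m$. We determine how much of this factor a better analysis can remove. If the correlations of an arm within any action sum to at most $\kappa$, the worst-case asymptotic regret of OLS-UCB, for unit variances and gaps $\Delta$, is of order $\kappa\log(2\min\{\kappa,m/\kappa\})\,d\log T/\Delta$. The extra logarithm thus disappears for independent and for arbitrarily correlated arms, but is unavoidable in between. The lower bound comes from a fixed problem on which the algorithm explores in endless bursts, so that its regret divided by $\log T$ has no limit. On this problem, the same algorithm does better by a logarithmic factor when it is given a cruder matrix than the true covariance.
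\end{abstract}

\section{Introduction and setting}

In a bandit problem, a learner repeatedly selects among options with unknown mean rewards and sees only the outcome of what it selected. In the combinatorial version it selects several arms at once, and their correlations affect how fast it can learn. Degenne and Perchet \cite{DP} described a range of problems going from independent to arbitrarily correlated arms, and proved that their algorithm OLS-UCB is optimal over this range up to a factor $\log^2m$. We show that one logarithm is a property of the algorithm. Its cause is that the variance of the ordinary least-squares estimator can \emph{increase} when correlated observations are added.

Formally, there are $d$ arms and a fixed family $\mathcal A$ of subsets of size $m$, called actions and identified with their indicator vectors. At stage $t$ the algorithm plays $A_t\in\mathcal A$ and observes the coordinates of $X_t$ that belong to $A_t$. The vectors $X_t$ are i.i.d.\ with mean $\mu$, and
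\[
\E e^{u^\top(X_t-\mu)}\le e^{u^\top Cu/2}\qquad\text{for all }u\in\mathbb R^d .
\]
The algorithm knows a positive semi-definite matrix $\Gamma$ with non-negative entries. We call the noise \emph{admissible} if $u^\top Cu\le u^\top\Gamma u$ for every $u\ge0$ supported on an action.

Let $A^*$ be an optimal action and $\Delta_A=(A^*-A)^\top\mu$. The regret is $R_T=\sum_{t\le T}\Delta_t$, where $\Delta_t=\Delta_{A_t}$. Let $\Delta_{i,\min}$ be the smallest positive gap of an action containing $i$ ($+\infty$ if there is none), and set
\[
H=\sum_{i\in[d]}\frac{\Gamma^{(ii)}}{\Delta_{i,\min}} .
\]

Write $n_t^{(i)}$ and $n_t^{(ij)}$ for the numbers of pulls before stage $t$ of arm $i$ and of the pair $i,j$, and $\hat\mu_t$ for the empirical means. OLS-UCB first pulls every arm. It then plays the action maximizing $A^\top\hat\mu_t+E_t(A)$, where $E_t(A)=\sqrt{2f(t)U_t(A)}$ and
\begin{align*}
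U_t(A)&=\lambda\sum_{i\in A}\frac{\Gamma^{(ii)}}{n_t^{(i)}}+\sum_{i,j\in A}\frac{\Gamma^{(ij)}n_t^{(ij)}}{n_t^{(i)}n_t^{(j)}},\\
f(t)&=\log t+(m+2)\log\log t+\tfrac m2\log(1+e/\lambda).
\end{align*}
We allow any $\lambda\in(0,1]$, any deterministic tie-breaking rule, and any deterministic initial phase in which each stage pulls a new arm.

Let $\rho^{(ij)}=\Gamma^{(ij)}/\sqrt{\Gamma^{(ii)}\Gamma^{(jj)}}$, with $0/0=0$. The bounds of \cite{DP} use the largest value $\gamma$ of $\rho^{(ij)}$ over distinct arms of a common action. Later work \cite{PPV,Zhou} uses row sums, which are more precise. We say that $\Gamma$ has \emph{row sums at most} $\kappa\in[1,m]$ if $\sum_{j\in A}\rho^{(ij)}\le\kappa$ whenever $i\in A\in\mathcal A$, and we set
\[
\nu=\min\{\kappa,m/\kappa\}.
\]
Independent arms correspond to $\kappa=1$ and arbitrary arms to $\kappa=m$. On parallel paths with correlation $\gamma$, where $\kappa=1+\gamma(m-1)$, every consistent algorithm has $\liminf\E R_T/\log T\ge2\kappa H$ \cite[Theorem 1]{DP}.

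\section{Lower bound}

Our main result is that OLS-UCB can exceed the parallel paths rate by a factor $\log\nu$.

\begin{theorem}\label{th:lower}
There are absolute constants $c,\nu_0>0$ such that the following holds. Let $m,\kappa$ satisfy $\nu\ge\nu_0$ and let $\Delta>0$. There are an action set, a matrix $\Gamma$ with row sums at most $\kappa$ and diagonal entries in $\{0,1\}$, and means with all positive gaps equal to $\Delta$ and $H\ge\frac{6(d-m)}{7\Delta}$, for which OLS-UCB behaves as follows.
\begin{itemize}
\item[(a)] For every admissible noise, in particular $\mathcal N(0,\Gamma)$, with probability at least $1-1/m$,
\[
\limsup_{T\to\infty}\frac{R_T}{\log T}\ge c\,\kappa H\log\nu .
\]
\item[(b)] For zero noise, the same inequality holds for $\E R_T$.
\item[(c)] If $\kappa=\sqrt m$ and $\Delta=1$, then $d\le m^2$, and there is a horizon $T\ge\exp\exp(m^c)$ at which $\E R_T\ge c\,\kappa H\log m\log T$ for every admissible noise.
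\end{itemize}
\end{theorem}

The problem is made of three modules, each with $K\asymp\log\nu$ types of actions of geometrically increasing sizes. Playing type $k$ raises the variance of type $k+1$, which then takes over. The $K$ types are therefore explored in one burst, during which $\log t$ changes only by a constant factor, and each type costs as much as a whole parallel paths problem.

The last type of a module also pulls uncorrelated sets of arms of the previous module. This lowers the variances there and prepares that module for a new burst. Obtaining oscillations from a ring of three units that inhibit each other is an idea borrowed from the repressilator \cite{EL}.

\subsection{The problem}

Let $M$ be a large absolute integer, fixed in the proof of Lemma~\ref{lem:step}. Set
\[
\eps=M^{-3K},\qquad P=1/\eps,\qquad \Lambda=3^KP,
\]
where $K$ is the largest integer with $4\Lambda^{12}\le\nu$. Let $q\in[\Lambda^6,2\Lambda^6]$ be a prime and $J=\lfloor\kappa K/(2q)\rfloor$. Then $K\asymp\log\nu$, $q^2\le\nu$ and $q^4\le m$.

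In the proof of Theorem~\ref{th:lower}, the constants in $O(\cdot)$ are absolute and do not depend on $M$. Limits refer to $K\to\infty$, and we take $K$ large through the choice of $\nu_0$. We also need
\[
r=3e^{1/K},\quad a=\frac1{r-1}\to\frac12,\quad b=3-\frac1r\to\frac83,\quad w=\frac1{r(1+a)^2}\to\frac4{27}.
\]

\paragraph{Sites.} Modules are indexed by integers modulo 3. Each module has one \emph{main site} and one \emph{auxiliary site} for each pair $(z,p)$, where $z\in\{0,\dots,\Lambda-1\}$ and $p\in\mathbb F_q[\xi]$ has degree at most 2. A site consists of $J$ arms of mean 0. There are $6q^3\Lambda$ sites.

\paragraph{Blocks.} For $k\in[K]$, $\alpha\in\mathbb F_q$ and $0\le\beta<\Lambda/3^k$, module $j$ has a \emph{block of type $k$}. It contains the sites of module $j$, of both kinds, with $p(k)=\alpha$ and $\lfloor z/3^k\rfloor=\beta$. If $k=K$, it also contains all main sites of module $j-1$ with $p(0)=\alpha$.

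Thus the $q\Lambda/3^k$ blocks of type $k$ cover their own module exactly once, and those of type $K$ cover each main site of the previous module $P$ times. There are at most $\frac32q\Lambda$ blocks, each with at most $2q^2\Lambda$ sites.

\paragraph{Covariance.} A \emph{line} of direction $D$ is a set of $q$ sites $\{(z,p+uD):u\in\mathbb F_q\}$ of the same module and kind. We use all the lines $Q$ with the following directions and weights $w_Q$.
\begin{center}
\begin{tabular}{lll}
sites & direction & weight\\\hline
main & $(\xi-k)(\xi-k-1)$, $1\le k<K$ (the \emph{$k$-links}) & $1$\\
main & $(\xi-k)^2$, $1<k<K$ & $b-2$\\
main & $(\xi-k)^2$, $k\in\{1,K\}$ & $b-1$\\
auxiliary & $(\xi-1)^2$ & $w$
\end{tabular}
\end{center}
For each root $k$ of its direction, a line lies in one block of type $k$ of its module. It meets every other block in at most one site. The main directions vanishing at a given $k$ have total weight $b$.

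Let $G$ be the matrix $\sum_Qw_Q\mathbf 1_Q\mathbf 1_Q^\top$, indexed by sites, with its diagonal raised to $3K$. The entry of $\Gamma$ for two arms is the entry of $G/(3K)$ for their sites. This matrix is positive semi-definite and non-negative. Its row sums within a block are at most $J(1+q/K)\le\kappa$.

\paragraph{Actions.} The optimal action $A^*$ consists of $m$ new arms with constant reward 0. Each block $B$ has $N_B^0\ge1$ private \emph{tags}, which are new arms with constant reward $-\Delta$. The matrix $\Gamma$ vanishes on all these new arms. For each tag there is one action, made of the tag, the arms of its block, and enough arms of $A^*$ to reach size $m$. This is possible since $2Jq^2\Lambda<\kappa q^2\le m$.

The initial phase plays each of these actions exactly once, so it plays the block $B$ exactly $N_B^0$ times. The numbers $N_B^0$ are given in Section~\ref{sec:ring} and sum to at most $q^3\Lambda$. Hence $H=6Jq^3\Lambda/\Delta$ and $d-m\le7Jq^3\Lambda$.

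\subsection{Reduction to a greedy process}

The \emph{count} $N_B$ of a block is the number of times it has been played, and the count of a site is the number of times it has been pulled. For a line $Q$, let $N_Q=\sum_{B\supset Q}N_B$, and let $n_Q$ be the harmonic mean of the counts of its sites. Define
\[
v_B=\frac1q\sum_{Q\subset B}w_Q\frac{N_Q}{n_Q^2},\qquad V=\max_Bv_B,\qquad\theta=\frac{J^2q^3}{3K}.
\]
Up to a small error, $\theta v_B$ is the variance $U_t$ of the actions built on $B$.

A block of type $k$ contains $3^kq$ lines in each of its directions. So $v_B$ is $3^k$ times a weighted sum of averages of $N_Q/n_Q^2$. Since $N_B\le N_Q\le n_Q$,
\begin{equation}\label{eq:crude}
v_B\le 3^k(b+w)/N_B,\qquad\text{and}\qquad v_B\le3^kb/N_B\ \text{ if }k\ge2 .
\end{equation}
We call a play of $B$ \emph{greedy} if $v_B\ge(1-\eps)V$.

\begin{lemma}\label{lem:greedy}
With probability at least $1-1/m$, and surely for zero noise, blocks are played infinitely often and the following holds at every stage $t$ after the initial phase. Suppose that, for some $Z>0$, $V\ge0.7/Z$ and all sites have count at least $Z/(4\Lambda)^3$. Then either the play is a greedy play of a block, or $A_t=A^*$ and $\log t\le\Delta^2Z/\theta$.
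\end{lemma}

The proof is in the appendix. The rest of the argument takes place on this event and is deterministic.

\subsection{Evolution of one module}

The number of pulls of a main site that are due to the next module depends only on $\alpha=p(0)$. We call it the \emph{outside count} $o_\alpha$. For a scale $Z\ge P$, let
\[
x_k=(r-1)r^{k-1}Z,\qquad \ell_k=\frac{3(r-1)}{rZ}e^{-k/K},\qquad\delta_k=M^k\eps .
\]
Type $k$ will be played until its counts reach $x_k$, and $V$ will then be close to $\ell_k$. Note that $2\cdot3^{k-1}Z\le x_k\le2\cdot3^kZ$ and $Z\ell_{K-1}\to2/e>0.7$.

A module is \emph{in state $(Z,k)$} if:
\begin{itemize}
\item[(S1)] its outside counts have mean $Z$ and satisfy $|o_\alpha/Z-1|\le\sqrt\eps$;
\item[(S2)] its blocks of type $l<k$ have count at least $(1-\delta_l)x_l$, and those of type 1 have count at least $Z/(4\Lambda)^3$;
\item[(S3)] its blocks of type $l\le\min\{k,K-1\}$ have count at most $(1+\delta_l)x_l$;
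\item[(S4)] its blocks of type $l>k$ have count at most $\omega Z$, where $\omega=3^K/\Lambda^2$.
\end{itemize}
Working \emph{in $k$-units} means dividing counts by $x_k$, and dividing $v_B$ and $V$ by $3^k/x_k$. Put
\[
g_1(y)=\frac{by}{(a+y)^2}+\frac wy,\qquad g_k(y)=\frac{by+1/r}{(a+y)^2}\quad(k\ge2).
\]

\begin{lemma}\label{lem:var}
In state $(Z,k)$ and in $k$-units, a block of type $k$ with count $y$ has $v_B=(1+O(\delta_{k-1}))g_k(y)$. The only exception is $k=1$ and $y<1/100$, where $v_B\ge10$.
\end{lemma}

\begin{lemma}\label{lem:step}
Consider a module in state $(Z,k)$.
\begin{itemize}
\item[(a)] If one of its blocks of type $K$ has count less than $x_K/2$, then $V\ge(1-O(\delta_{K-1}))\ell_{K-1}\ge0.7/Z$.
\item[(b)] A greedy play of one of its blocks has type at most $k+1$. If the type is at most $k$, the module stays in state $(Z,k)$. If the type is $k+1$, then $V\le(1+O(\delta_{k-1}))\ell_k$ before the play, and the module moves to state $(Z,k+1)$.
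\end{itemize}
\end{lemma}

Both lemmas are proved in the appendix.

\subsection{Evolution of the ring}\label{sec:ring}

A stage is \emph{$j$-ready}, for scales $Z_{j-2},Z_{j-1},Z_j$ with successive ratios in $[3\Lambda,4\Lambda]$, if before its play:
\begin{itemize}
\item[(R1)] module $j$ is in state $(Z_j,1)$;
\item[(R2)] module $j-1$ is in state $(Z_{j-1},K)$, and its blocks of type $K$ have count at least $x_K/2$ for that scale;
\item[(R3)] the blocks of type 1 of module $j-2$ have count at least $Z_{j-2}$;
\item[(R4)] all blocks have count at most $5\cdot3^KZ_{j-1}$.
\end{itemize}

We choose the tags so that the first stage $\sigma_3$ after the initial phase is 3-ready, with $Z_j=(3\Lambda)^j$ for $j=1,2,3$. In module 1, take $N_B^0=Z_1$ for type 1 and $N_B^0=Z_3/P$ for type $K$. In module 2, take $N_B^0=\lceil x_k\rceil$ for type $k$, with scale $Z_2$. In module 3, take $N_B^0=Z_2/P$ for type $K$. All other $N_B^0$ equal 1. Then (R1)--(R4) hold, and (R4) gives $\sum_BN^0_B\le q^3\Lambda$.

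\begin{lemma}\label{lem:ring}
If $\sigma_j$ is $j$-ready, then a later stage $\sigma_{j+1}$ is $(j+1)$-ready, with
\[
Z_{j+1}=(1+O(\delta_{K-1}))\Lambda'Z_j .
\]
Here $\Lambda'$ is a deterministic number, independent of $j$, with $\Lambda'/\Lambda\to4e/3\in(3,4)$. If $A^*$ is played at a stage $t\in[\sigma_j,\sigma_{j+1})$, then $\log t\le\Delta^2Z_j/\theta$.
\end{lemma}

\begin{proof}
Let $\tau\ge\sigma_j$ be the first stage at which a block of type $K$ of module $j$ is played. Let $\sigma_{j+1}$ be the first stage at which all these blocks have count at least $x_K/2$, for the scale $Z_j$. Write $\ell$ for $\ell_{K-1}$ at that scale. We prove by induction over $t\in[\sigma_j,\sigma_{j+1})$ that:
\begin{itemize}
\item module $j$ is in a state $(Z_j,\cdot)$;
\item every play of a block is greedy;
\item no block of type at least 2 of module $j+1$ is played.
\end{itemize}

Suppose that the first claim holds at $t$ and that all three hold before $t$. Lemma~\ref{lem:step}(a) gives
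\begin{equation}\label{eq:level}
V\ge(1-O(\delta_{K-1}))\ell\ge0.7/Z_j .
\end{equation}
By (R1)--(R3), all sites have count at least $Z_j/(4\Lambda)^3$. Lemma~\ref{lem:greedy} then gives the second claim and the statement about $A^*$. By \eqref{eq:crude}, a block played at $t$ has count at most $3^{K+1}/V+1$ afterwards. In particular all block counts stay below $5\cdot3^KZ_j$.

For the third claim, let $s$ be the current smallest count of type $K$ in module $j-1$. We first show that
\begin{equation}\label{eq:s}
V\ge3^K/(2s).
\end{equation}
Up to stage $\tau$, the outside counts of module $j-1$ are constant, so it stays in state $(Z_{j-1},K)$. There \eqref{eq:s} follows from Lemma~\ref{lem:var}, because $yg_K(y)\ge b/4$ for $y\ge1/2$.

At stage $\tau$, Lemma~\ref{lem:step}(b) for module $j$ gives $V\le(1+O(\delta_{K-1}))\ell$. By \eqref{eq:s}, the value $y$ of $s$ in the $K$-units of module $j-1$ is then at least $\Lambda/2$, so $g_K(y)=(1+O(\eps))b/y$. A second use of Lemma~\ref{lem:var} yields
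\begin{equation}\label{eq:sstar}
s\ge(1-O(\delta_{K-1}))s^*,\qquad\text{where}\quad s^*=3^Kb/\ell\sim\tfrac{4e}3\,3^KZ_j .
\end{equation}
After $\tau$, \eqref{eq:s} follows from \eqref{eq:level} and \eqref{eq:sstar}.

All block counts are at most $15s$. This holds at $\sigma_j$ by (R2) and (R4), a block just played has count at most $6s+1$ by \eqref{eq:s}, and $s$ never decreases. On the other hand, module $j+1$ is module $j-2$, so its main sites have count at least $Ps$. Its blocks of type at least 2 contain only main lines, and therefore satisfy
\[
v_B\le3^Kb\,\frac{30s}{(Ps)^2}<V/2 .
\]
This proves the third claim. The outside counts of module $j$ are thus unchanged, and Lemma~\ref{lem:step}(b) gives the first claim at $t+1$.

Counts are bounded before $\sigma_{j+1}$ and blocks are played infinitely often, so $\sigma_{j+1}$ is finite. By \eqref{eq:crude} and \eqref{eq:level}, the counts of type $K$ in module $j-1$ stay below $(1+O(\delta_{K-1}))s^*$. With \eqref{eq:sstar}, this shows that at $\sigma_{j+1}$ all outside counts of module $j+1$ equal $(1+O(\delta_{K-1}))Ps^*$. Let $Z_{j+1}$ be their mean and $\Lambda'=Ps^*/Z_j$.

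Module $j+1$ satisfies (S1), since $\delta_{K-1}=o(\sqrt\eps)$. Its counts of type 1 lie between $Z_{j-2}\ge Z_{j+1}/(4\Lambda)^3$ and $5\cdot3^KZ_j\le Z_{j+1}$. Its other counts have not moved, so they are at most $5\cdot3^KZ_{j-1}\le\omega Z_{j+1}$. This is (R1) for $j+1$. Condition (R2) holds by definition of $\sigma_{j+1}$, (R3) follows from (S2) for module $j-1$ at $\sigma_j$, and (R4) was shown above.
\end{proof}

\subsection{Regret from one burst}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
At stage $\sigma_{j+1}$, for each $k\in[K]$, module $j$ has $q\Lambda/3^k$ blocks of type $k$ with count at least $x_k/2\ge3^{k-1}Z_j$. The plays of $A^*$ are bounded by Lemma~\ref{lem:ring} and the other plays by (R4). Hence
\begin{equation}\label{eq:burst}
R_{\sigma_{j+1}}\ge\frac{\Delta Kq\Lambda Z_j}3,\qquad \sigma_{j+1}\le\exp(\Delta^2Z_j/\theta)+q^2Z_j .
\end{equation}
Since $Z_j$ tends to infinity with $j$,
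\[
\limsup_{T\to\infty}\frac{R_T}{\log T}\ge\frac{Kq\Lambda\theta}{3\Delta}=\frac{JqH}{54}\ge\frac{K\kappa H}{216}.
\]
This proves (a). For zero noise $R_T$ is deterministic, which gives (b).

In case (c), both $d$ and $\theta$ are at most $m^2$. Take $j=M^K$, which is at least a fixed positive power of $m$. Since $j\delta_{K-1}\to0$, the scale $Z_j$ is within a factor 2 of the deterministic number $\bar Z=(\Lambda')^{j-3}Z_3\ge3^j$. By \eqref{eq:burst}, the horizon $T=\lceil\exp(3\bar Z/\theta)\rceil$ is at least $\sigma_{j+1}$. Thus $\E R_T\ge(1-1/m)Kq\Lambda\bar Z/6$, which is at least a constant times $K\kappa H\log T$.
\end{proof}

\section{Upper bound and analysis}

We now show that Theorem~\ref{th:lower} has the right order, and that such a lower bound cannot hold at all large horizons.

\begin{theorem}\label{th:upper}
There is an absolute constant $c'$ such that, on every problem with admissible noise and row sums at most $\kappa$, OLS-UCB satisfies almost surely
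\begin{align*}
\limsup_{T\to\infty}\frac{R_T}{\log T}&\le c'H\min\big\{\kappa\log(2\nu),\ 1+\gamma(m-1)\big\},\\
\liminf_{T\to\infty}\frac{R_T}{\log T}&\le16\kappa H .
\end{align*}
Both bounds also hold for $\E R_T$.
\end{theorem}

\begin{corollary}\label{cor}
The supremum of $\limsup\E R_T/(H\log T)$ over problems with row sums at most $\kappa$ is $\Theta(\kappa\log(2\nu))$ for OLS-UCB. It is $\Theta(\kappa)$ if the algorithm is given $\kappa\Sigma_\Gamma$ in place of $\Gamma$, where $\Sigma_\Gamma$ is the diagonal part of $\Gamma$. On the problem of Theorem~\ref{th:lower} with $\nu$ large, $R_T/\log T$ has no limit with probability at least $1-1/m$.
\end{corollary}

\begin{proof}
The lower bounds come from Theorem~\ref{th:lower}(b) and from parallel paths. Noise admissible for $\Gamma$ is admissible for $\kappa\Sigma_\Gamma$. This matrix has row sums at most 1 and multiplies $H$ by $\kappa$, so Theorem~\ref{th:upper} gives both upper bounds. For the last claim, compare Theorem~\ref{th:lower}(a) with the bound on the $\liminf$.
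\end{proof}

\subsection{Comparison with other results}

The upper bound of \cite{DP} is $O((\log^2m+\gamma m)H\log T)$. It interpolates between the independent case of \cite{Combes} and the general case of \cite{Kveton}. On the basis of simulations, Degenne and Perchet suggest that the true dependency is $1+\gamma(m-1)$. Theorem~\ref{th:upper} confirms this asymptotically, up to a constant. Theorem~\ref{th:lower} shows that the statement becomes false once $1+\gamma(m-1)$ is refined to $\kappa$.

Bounds in terms of row sums of the covariance, with a factor $\log^2m$, are due to Perrault, Perchet and Valko \cite{PPV} and to Zhou et al.\ \cite{Zhou}. Both estimate the covariance, so Theorem~\ref{th:lower} is not a statement about their algorithms. The second keeps the least-squares index. The first enlarges the confidence region to an axis-aligned one in order to make the analysis possible, and Corollary~\ref{cor} shows that such an enlargement can also lower the regret.

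Liu et al.\ \cite{Liu} save one logarithm in analyses of this kind. For independent arms, they and Wagenmaker et al.\ \cite{WKJ} remove the other with new algorithms. We know of no earlier example showing that a logarithm is needed for OLS-UCB.

Unstable pull counts are studied in \cite{PK,CL}, as random fluctuations between tied or nearly tied arms. In our example the optimal action is unique, the gaps are fixed, and the oscillation occurs even without noise.

\subsection{Bounding the variance term}

For an action $A$, let $y_i=(\Gamma^{(ii)}/n_t^{(i)})^{1/2}$ for $i\in A$, and consider the norm given by $\|y\|^2=\lambda\|y\|_2^2+\sum_{i,j\in A}\rho^{(ij)}y_iy_j$. As in \cite{DP}, the inequality $n_t^{(ij)}\le(n_t^{(i)}n_t^{(j)})^{1/2}$ gives
\begin{equation}\label{eq:norms}
\|y\|_2^2\le U_t(A)\le\|y\|^2\le\min\big\{2\kappa\|y\|_2^2,\ 2\|y\|_1^2,\ 2\|y\|_2^2+\gamma\|y\|_1^2\big\}.
\end{equation}

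Apply the law of the iterated logarithm to each arm, then the Cauchy--Schwarz inequality. Almost surely, $|A^\top(\hat\mu_t-\mu)|\le E_t(A)/2$ for all $A$ and all large $t$. This has two consequences for large $t$:
\begin{equation}\label{eq:two}
\Delta_t^2\le5U_t(A_t)\log t,\qquad \|y\|_2^2\le\frac{3\Delta_A^2}{\log t}\ \text{ for every suboptimal }A .
\end{equation}
The first follows from $\Delta_t\le\frac32E_t(A_t)$. For the second, consider the action played most often in $[t/2,t)$ and its last play $s$ in this interval. Its index at $s$ is at most $A^{*\top}\mu+o(1)$, so $E_s(A)/2\le\Delta_A+o(1)$ for every $A$. We conclude by \eqref{eq:norms}, since $\|y\|_2$ does not increase with time.

We now bound the regret on $[\sqrt T,T]$ for large $T$. Summing over $T,T^{1/2},T^{1/4},\dots$ then costs a factor 2 and an additive term independent of $T$. Let
\[
L=5\log T,\qquad\beta_t=\Delta_t/\sqrt L,\qquad\beta^{(i)}=\Delta_{i,\min}/\sqrt L .
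\]
We consider only suboptimal stages, and $y$ refers to $A_t$. Then $\beta^{(i)}\le\beta_t\le\|y\|$ for $i\in A_t$. We use two counting arguments. Discarding small coordinates is the reverse amortization of \cite{WC,Liu}.

\smallskip\noindent\emph{(A) For $u\ge1$, the stages with $\beta_t^2\le u\|y\|_2^2$ have total regret $O(u\log(2u)LH)$.}
Let $y^0$ be the vector of $A_t$ computed at the beginning of the interval. By \eqref{eq:two}, $\|y^0\|_2^2\le30\beta_t^2$. The arms whose count has since been multiplied by at least $60u$ contribute at most $\beta_t^2/2$ to $u\|y\|_2^2$. So $\beta_t\le2u\sum_iy_i^2/\beta^{(i)}$, the sum being over the other arms of $A_t$. For each arm, these $y_i^2$ sum over time to at most $\Gamma^{(ii)}(1+\log(60u))$.

\smallskip\noindent\emph{(B) For $u>0$, $\sqrt L\sum_t\sum_{i\in A_t}y_i\,\mathbb I\{y_i>\beta^{(i)}/u\}\le2uLH$.}
This follows from $\sum_{n\le x}n^{-1/2}\le2\sqrt x$.

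\smallskip
Argument (A) with $u=2\kappa$ gives the bound $O(\kappa\log(2\kappa)LH)$.

For the bound in $m/\kappa$, call $y_i$ small if $y_i\le\beta^{(i)}/(5\sqrt{\kappa m})$, large if $y_i>\beta^{(i)}/\kappa$, and medium otherwise. By \eqref{eq:norms}, $\|y_{\rm small}\|\le\beta_t/3$. Hence $\|y_{\rm large}\|$ or $\|y_{\rm medium}\|$ is at least $\beta_t/3$, and
\[
\beta_t\le5\sum_{\rm large}y_i+18\kappa\sum_{\rm medium}y_i^2/\beta^{(i)} .
\]
The first sum is handled by (B). An arm is medium only for counts in a range of ratio $25m/\kappa$. The regret is therefore $O(\kappa\log(2m/\kappa)LH)$.

For the bound in $\gamma$, either $\beta_t^2\le4\|y\|_2^2$ and (A) applies, or $\beta_t\le\sqrt{2\gamma}\|y\|_1$. In the second case take $u=2m\sqrt{2\gamma}$. The coordinates $y_i\le\beta^{(i)}/u$ contribute at most $\beta_t/2$ to the right-hand side, so (B) bounds the regret of these stages by $16\gamma mLH$. This proves the almost sure bound on the $\limsup$.

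\subsection{Expected regret and lower limit}

We use two estimates of \cite[Lemmas 2 and 3]{DP}. First, the number of stages at which an arm of $A_t$ has estimation error at least $\Delta_{\min}/(2m)$ has finite expectation, where $\Delta_{\min}$ is the smallest positive gap. Second,
\[
\mathbb P\{A^{*\top}(\mu-\hat\mu_t)>E_t(A^*)\}=O\big(1/(t\log^2t)\big).
\]
The proof of the latter compares $C$ and $\Gamma$ only on non-negative vectors supported on $A^*$, so admissibility suffices. Thus, except for a number of stages with finite expectation, $\Delta_t\le2E_t(A_t)$, which implies
\begin{equation}\label{eq:regular}
\frac{\Delta_t}{f(t)}\le16\kappa\sum_{i\in A_t}\frac{\Gamma^{(ii)}}{\Delta_{i,\min}\,n_t^{(i)}} .
\end{equation}

At a suboptimal stage $t\le T$ satisfying \eqref{eq:regular}, some arm of $A_t$ has count $O(\log T)$, with a deterministic constant depending on the problem. There are therefore $O(\log T)$ such stages. So $R_T/\log T$ is dominated by an integrable variable, and the reverse Fatou lemma gives the bound on $\limsup\E R_T/\log T$.

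Summing \eqref{eq:regular} over these $O(\log T)$ stages gives
\[
\sum_{3\le t\le T}\frac{\Delta_t}{f(t)}\le16\kappa H\log\log T+Y,
\]
where $Y$ is integrable and does not depend on $T$. If $R_t\ge u\log t$ for all large $t$, summation by parts shows that the left-hand side is at least $(u-o(1))\log\log T$. Hence $u\le16\kappa H$. The same argument applies after taking expectations. This completes the proof of Theorem~\ref{th:upper}.

\section{Conclusion}

We found the worst-case asymptotic regret of OLS-UCB, up to a constant, for every value of the row sum $\kappa$. The algorithm is optimal at both ends of the range and loses a factor of order $\log m$ at $\kappa=\sqrt m$. The loss is due to the algorithm, since a cruder matrix removes it.

For non-zero noise we proved infinitely many bursts with high probability, but our bound in expectation concerns a finite, doubly exponential horizon. We do not know whether the bursts of different runs stay aligned forever. It also remains to see whether oscillations occur on classical action sets such as paths or matchings. The weighted least-squares estimator suggested in \cite{DP} has a variance that never increases, so the mechanism used here does not apply to it.

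\appendix
\section{Missing proofs}

\subsection{The greedy process}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
The successive observed total rewards of a site are i.i.d., centered and $J$-subgaussian. Let $\bar Y_n$ be the mean of the first $n$. By the subgaussian maximal inequality, the bound
\[
\bar Y_n^2\le\frac{8J^2}{n}\big(\log m+\log\log_2(2n)\big)
\]
fails for some $n\in[2^u,2^{u+1})$ with probability at most $2m^{-2}(u+1)^{-2}$. It therefore holds for all sites and all $n$, except with probability $24q^3\Lambda/m^2\le1/m$. We work on this event.

Let $A$ be built on $B$, and write $n_i$ for the count of site $i$. Since $U_t(A)\ge\sum_{i\in B}J^2/n_i$, the Cauchy--Schwarz inequality gives
\[
|A^\top(\hat\mu_t-\mu)|^2\le16q^2\Lambda\big(\log m+\log\log_2(2t)\big)U_t(A)\le(\eps/8)^2E_t(A)^2 .
\]
The last step uses $t\ge16$, $f(t)\ge m\log\log t$ and $512q^2\Lambda P^2\le q^3\le m^{3/4}$.

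The index of $A$ thus lies between the two values $-\Delta+(1\pm\eps/8)E_t(A)$, and the index of $A^*$ is 0. As $f$ is unbounded, blocks are played infinitely often. Moreover, a suboptimal action that is played has $U_t(A_t)\ge(1-\eps/2)\max_AU_t(A)$.

Two distinct sites of a line $Q$ have been pulled together exactly $N_Q$ times. Separating the diagonal terms in $U_t(A)$ gives
\[
\frac{U_t(A)}\theta=v_B+\frac1{q^3}\sum_{i\in B}\frac1{n_i}\Big(3K\big(1+\tfrac\lambda J\big)-\sum_{Q:\,i\in Q\subset B}w_Q\frac{N_Q}{n_i}\Big).
\]
The bracket lies in $[0,6K]$. Under the hypotheses of the lemma, it follows that
\[
0\le\frac{U_t(A)}\theta-v_B\le\frac{12K\Lambda(4\Lambda)^3}{qZ}\le\frac\eps2V .
\]
A play of a block is therefore greedy. If $A^*$ is played, then $2(1-\eps/8)^2f(t)\theta V\le\Delta^2$, so $\log t\le f(t)\le\Delta^2Z/\theta$.
\end{proof}

\subsection{One module}

A main line contains one site for each value of $p(0)$. Suppose that the blocks of its own module have pulled each of its sites between $u$ and $u'$ times. By (S1) and the identity $\frac1{1+x}=1-x+\frac{x^2}{1+x}$,
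\[
(1-O(\eps))(Z+u)\le n_Q\le Z+u' .
\]
We may thus treat every outside count as equal to $Z$. Also $Z+x_1+\dots+x_{l-1}=ax_l$ and $K\omega\le\eps$. In state $(Z,k)$ and in $l$-units, for $l\le k$, we can therefore use the following rules.
\begin{itemize}
\item The outside counts and the types below $l$ contribute $a+O(\delta_{l-1})$ to the counts on a main line.
\item A block of type $l-1$ has count $1/r+O(\delta_{l-1})$.
\item The types above $k$ contribute at most $\eps$ to any count.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Every main line of $B$ has $n_Q=(1+O(\delta_{k-1}))(a+y)$. The $(k-1)$-links have $N_Q=y+1/r+O(\delta_{k-1})$, and the other lines have $N_Q=y+O(\eps)$. This proves the case $k\ge2$.

For $k=1$, the auxiliary lines contribute between $wy/(y+K\omega)^2$ and $w/y$, which gives the estimate for $y\ge1/100$. By (S2), $y\ge y_0=1/(192\Lambda^3)$. The function $wy/(y+K\omega)^2$ is unimodal. It exceeds 10 at $1/100$, and at $y_0$ it is at least $wy_0/(2K\omega)^2=wP/(768K^23^K)\ge10$.
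\end{proof}

Let $h(y)=3y/(a+y)^2$, which decreases on $[a,\infty)$, and note that $a<1/2$. Let $g^*=3/(1+a)^2\to4/3$. Then $g_l(1)=h(1)=g^*$, and $g^*$ is the value of $\ell_l$ in $l$-units. We need two facts.

\smallskip\noindent\emph{(F1) The ratio $\phi_l=g_l/h$ is decreasing and larger than $1/3$, with $\phi_l(1)=1$ and $\phi_l'$ bounded away from 0 on $[1/2,2]$.}
Indeed $3\phi_l(y)=b+1/(ry)$ for $l\ge2$, and $3\phi_1(y)=b+w(1+a/y)^2$.

\smallskip\noindent\emph{(F2) On $[1/2,2]$, $g_l'$ lies between two negative absolute constants. On $(0,1/2]$, $g_l\ge e^{1/K}g^*$.}
For $l\ge2$, $g_l'(y)=(ab-2/r-by)/(a+y)^3$ changes sign once, near $1/4$. Also $g_l(0)=e^{1/K}g^*$ and $g_l(1/2)\to5/3$. For $l=1$, $g_1'\le-w/4$ on $[1/2,2]$. On $(0,1/4]$ we have $g_1\ge w/y+16by/9\ge\frac83\sqrt{wb}>1.6$. On $[1/4,1/2]$ we have $g_1\ge2w+4b/9>1.4$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
(a) If $k<K$, the counts of type $k$ are at most $1+\delta_k$ in $k$-units. Lemma~\ref{lem:var} and (F2) give $V\ge(1-O(\delta_k))\ell_k$, and $\ell_k\ge\ell_{K-1}$. If $k=K$, they give $V\ge(1-O(\delta_{K-1}))e^{1/K}\ell_K$, and $e^{1/K}\ell_K=\ell_{K-1}$.

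(b) Since $\delta_{k-1}=o(1/K)$, Lemma~\ref{lem:var} and (F2) also give the following implication, in $k$-units:
\begin{equation}\label{eq:sync}
V\le(1+O(\delta_{k-1}))g^*\ \Longrightarrow\ \text{all counts of type $k$ are at least }1-O(\delta_{k-1}).
\end{equation}
Let $B$ be the block played and $l$ its type. If $l=k=K$ there is nothing to check. Four cases remain.

\smallskip\noindent\emph{Case $l\ge k+2$.} The lines of $B$ have $N_Q\le2\omega Z$ and $n_Q\ge Z/2$. So $v_B\le24/(P^2Z)$, and by (a) the play is not greedy.

\smallskip\noindent\emph{Case $l=k+1$.} Use $k$-units and let $\eta=\delta_{k-1}$. A $k$-link of $B$ that lies in a block of type $k$ with count $y$ has $3N_Q/n_Q^2\le(1+O(\eta))h(y)+O(\eps)$. The other lines of $B$ contribute $O(\eps)$. The play is greedy and $V\ge1$, so some block of type $k$ has a count $y$ with
\[
V\le(1+O(\eta))h(y).
\]
This forces $y\ge1/100$. Lemma~\ref{lem:var} then gives $\phi_k(y)\le1+O(\eta)$, so $y\ge1-O(\eta)$ by (F1). Hence $V\le(1+O(\eta))g^*$. By \eqref{eq:sync}, all counts of type $k$ are at least $1-O(\eta)$, which exceeds $1-\delta_k$ if $M$ is large. In the original units, the counts of type $k+1$ are at most $\omega Z+1\le x_{k+1}$ after the play. The module is in state $(Z,k+1)$.

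\smallskip\noindent\emph{Case $l\in\{k-1,k\}$ and $l<K$.} Use $l$-units, and let $\eta=\delta_{l-1}$ and $\bar y=1+\delta_l$. We must show that the play does not take the count of $B$ above $\bar y$. Suppose it does. One play adds at most $\eps$, so the count before the play lies in $[\bar y-\eps,\bar y]$. All counts of type $l$ then lie in $[1/2,\bar y]$. For $l=k-1$ this is (S2) and (S3). For $l=k$ it follows from \eqref{eq:sync}, because $V\le v_B/(1-\eps)\le(1+O(\eta))g^*$.

Let $x$ be the smallest count of type $l+1$. Keep only the $l$-links of a block with that count. Since $h$ decreases on $[1/2,\infty)$,
\[
V\ge(1-O(\eta))\,\frac{3(\bar y+x)}{(a+\bar y+x)^2}.
\]
Next we bound $v_B$, up to factors $1+O(\eta)$. Every site of the module is pulled at least $x$ times by type $l+1$. By the monotonicity of $h$, the $l$-links of $B$ contribute at most $(\bar y+x)/(a+\bar y+x)^2$. If $l\ge2$, its other lines contribute at most $((b-1)\bar y+1/r)/(a+\bar y+x)^2$. If $l=1$, the term $1/r$ is absent, and the auxiliary lines contribute at most
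\[
\frac{w\bar y}{(\bar y+x)^2}\le\frac{w\bar y\,(1+a/\bar y)^2}{(a+\bar y+x)^2}.
\]
In both situations the numerators add up to $3\phi_l(\bar y)\bar y+x$. Therefore
\[
\frac{v_B}V\le(1+O(\eta))\frac{3\phi_l(\bar y)\bar y+x}{3(\bar y+x)}\le(1+O(\eta))\,\phi_l(1+M\eta).
\]
By (F1) this is less than $1-\eps$ when $M$ is a large enough absolute constant, a contradiction.

\smallskip\noindent\emph{Case $l\le k-2$.} Use $(k-1)$-units and let $x$ be the smallest count of type $k$. The $(k-1)$-links of a block with that count give
\[
V\ge(1-o(1))\,h(1+x)\ge\frac{4/3-o(1)}{1+x}.
\]
Every line of $B$ has $N_Q\le4/3+o(1)$ and $n_Q\ge(1-o(1))(1+x)$. Since $3^l\le3^{k-1}/3$, we get $v_B/V\le(b+w)/3+o(1)\to76/81$. The play is not greedy.
\end{proof}

\end{document}
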